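\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\Icap}{I_\cap}
\newcommand{\Ibw}{I_\cap^{\prec}}

\title{The Source Chain Rule and Local Positivity\\[0.4em]
\large A Short Proof of the No-Go Theorem for Three or More Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partial information decomposition (PID) is locally positive if none of its
atoms is negative. It obeys the source chain rule if the redundancy of
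collections that contain some known sources splits into the information in
those sources and a conditional redundancy. Gutknecht proved that, for three
or more sources, no PID has both properties. His proof evaluates the mutual
informations of a counterexample and bounds redundancy from below by the
co-information. We give a simpler proof of the same theorem that needs neither
step. Our counterexample is a student who answers a true-or-false question
from knowledge, by a lucky guess or by an unlucky guess. The proof uses only
which variables are independent, and the fact that nonnegative numbers with
sum zero are all zero. The same example shows that, for three or more sources,
Blackwell redundancy also violates the source chain rule.
\end{abstract}

\noindent\emph{Keywords:} partial information decomposition; source chain
rule; local positivity; conditional independence; no-go theorem

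\section{Introduction}
\label{sec:introduction}

When several sources are informative about a target, one would like to know
which part of the information can be obtained from which sources. A partial
information decomposition (PID) answers this question with a list of
\emph{atoms}, one for each pattern of access \cite{williams,bits}. Shannon's
mutual informations leave the sizes of the atoms open, and many further
principles have been proposed to constrain them \cite{liardi}. Not all of
these can be adopted at once. In particular, \emph{local positivity}, which
forbids negative atoms, conflicts with the identity property for three or more
sources \cite{rauh} and with the target chain rule \cite{matthias}, in both
cases for decompositions that are invariant under re-encoding.

Gutknecht \cite{gutknecht} recently found another conflict. He introduced the
\emph{source chain rule}, which describes how redundant information behaves
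when some sources, the \emph{context}, are known. The rule holds in every PID
on at most two sources. His main result \cite[Theorem~4.3]{gutknecht} is that
for every $n\geq3$ it is incompatible with local positivity.

The proof in \cite{gutknecht}, the only one we know of, takes as sources a
fair bit independent of a binary target, together with the maximum and the
minimum of the two. It has three parts. The first uses the rule to show that a
certain redundancy is zero. The second bounds this redundancy from below by a
co-information, using an inclusion--exclusion identity for the atoms. The
third evaluates three mutual informations to show that the co-information is
positive.

We prove the same theorem, under the same assumptions, without the second and
third parts (Theorem~\ref{thm:main}). The idea is to choose a counterexample
in which the first source is a noisy copy of the second. The first source then
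has no information of its own, and the first part of Gutknecht's argument,
which we keep, leaves it no shared information either. So it must be
independent of the target, although it agrees with the target two times out of
three. No entropy has to be evaluated or estimated.

Section~\ref{sec:background} gives the definitions, and
Section~\ref{sec:incompatibility} the counterexample and the whole proof.
Section~\ref{sec:measures} applies the example to a measure that the theorem
does not cover, and Section~\ref{sec:discussion} compares the two proofs.

\section{Background}
\label{sec:background}

Our definitions and notation are those of \cite{gutknecht}. There are sources
$S_1,\ldots,S_n$ and a target $T$, and finite alphabets will suffice. For
$\bfa\subseteq[n]=\{1,\ldots,n\}$, let $S_{\bfa}$ be the tuple of sources with
indices in $\bfa$.

\subsection{Partial information decomposition}

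\begin{definition}[Partial information decomposition]
Let $\B_n$ be the set of functions $f$ from the subsets of $[n]$ to $\{0,1\}$
that have $f(\emptyset)=0$ and $f([n])=1$ and are \emph{monotone}:
$f(\bfa)\leq f(\bfb)$ for $\bfa\subseteq\bfb$. A \emph{PID} assigns to each
joint distribution of sources and target real numbers $\Pi(f;T)$,
$f\in\B_n$, called \emph{atoms}, such that
\begin{equation}
I(S_{\bfa};T)=\sum_{f:\,f(\bfa)=1}\Pi(f;T)
\qquad\text{for all }\bfa\subseteq[n].
\label{eq:consistency}
\end{equation}
\end{definition}

The atom $f$ is \emph{accessible} from $S_{\bfa}$ if $f(\bfa)=1$. As in
\cite{gutknecht}, a PID is given for every number of sources, and the sources
of a subfamily keep their indices.

\subsection{Redundant information and the source chain rule}

The \emph{redundancy} of collections $\bfa_1,\ldots,\bfa_m$ is the sum of the
atoms accessible from every one of them,
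\[
\Icap(\bfa_1,\ldots,\bfa_m;T):=\sum_{f:\,f(\bfa_1)=\cdots=f(\bfa_m)=1}\Pi(f;T).
\]
We abbreviate the arguments $\{1\},\{2\}$ by $1{\cdot}2$ and
$\{1,3\},\{2,3\}$ by $13{\cdot}23$. For a context $\bfc$ disjoint from the
$\bfa_i$, the \emph{conditional redundancy} is
\[
\Icap(\bfa_1,\ldots,\bfa_m;T\mid S_{\bfc})
:=\sum_z p(z)\,\Icap^{p(\cdot\mid S_{\bfc}=z)}(\bfa_1,\ldots,\bfa_m;T),
\]
where each term is computed for the sources outside $\bfc$ under the
conditional distribution given $S_{\bfc}=z$.

\begin{definition}[Source chain rule]
The \emph{source chain rule} requires that
\[
\Icap(\bfa_1\cup\bfc,\ldots,\bfa_m\cup\bfc;T)
=I(S_{\bfc};T)+\Icap(\bfa_1,\ldots,\bfa_m;T\mid S_{\bfc})
\]
for all joint distributions, all $\bfc\subseteq[n]$ and all nonempty
$\bfa_1,\ldots,\bfa_m\subseteq[n]\setminus\bfc$.
\end{definition}

We need a single instance, which is available for every $n\geq3$:
\begin{equation}
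\Icap(13{\cdot}23;T)=I(S_3;T)+\Icap(1{\cdot}2;T\mid S_3).
\label{eq:scr}
\end{equation}

\section{Incompatibility with local positivity}
\label{sec:incompatibility}

\begin{definition}[Local positivity]
A PID is \emph{locally positive} if no atom is negative, whatever the number
of sources and the distribution.
\end{definition}

\subsection{A counterexample}

\begin{example}[The lucky guess]
\label{ex:guess}
The correct answer $T$ to a true-or-false question is a fair bit.
Independently of $T$, a student is in one of three equally likely cases: she
knows the answer, she guesses it correctly, or she guesses wrongly. The
sources record her answer, her knowledge, and whether she was lucky:
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Case & $S_1$ (answer) & $S_2$ (knowledge) & $S_3$ (luck)\\
\midrule
knows         & $T$   & $T$ & $0$\\
lucky guess   & $T$   & ?   & $1$\\
unlucky guess & $1-T$ & ?   & $0$\\
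\bottomrule
\end{tabular}
\end{center}
Here ``?'' is a third symbol. An answer that is right with probability
$\frac12$, whatever the value of $T$, is independent of $T$. With this in
mind, four facts can be read off the table.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=0.2em]
\item \emph{$I(S_3;T)=0$.} The source $S_3$ depends only on the case.
\item \emph{Given either value of $S_3$, one of $S_1,S_2$ is independent of
$T$.} Given $S_3=1$, the source $S_2$ is constant. Given $S_3=0$, the answer
$S_1$ is right in one of the two remaining cases.
\item \emph{$I(S_1;T\mid S_2)=0$.} Given $S_2=0$ or $S_2=1$, the answer is
constant. Given $S_2={?}$, it is right in one of the two remaining cases.
\item \emph{$I(S_1;T)>0$.} The answer is right with probability $\frac23$,
whereas a bit independent of $T$ is right with probability $\frac12$.
\end{enumerate}
\end{example}

\subsection{The theorem}

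\begin{theorem}[Gutknecht \cite{gutknecht}]
\label{thm:main}
Let $n\geq3$. A locally positive PID cannot satisfy the source chain rule on
$n$ sources.
\end{theorem}

\begin{proof}
Suppose that one does, and apply it to Example~\ref{ex:guess}, taking any
further sources to be constant. By local positivity, atoms that sum to zero
are all zero.

Given either value of $S_3$, the atoms accessible from one of $S_1,S_2$ sum to
zero, by (F2) and \eqref{eq:consistency}. In particular, those accessible from
both vanish, so $\Icap(1{\cdot}2;T\mid S_3)=0$. By (F1) and \eqref{eq:scr},
\[
\Icap(13{\cdot}23;T)=0.
\]

Now let $f$ be any atom accessible from $S_1$. If $f$ is accessible from
$S_2$, then by monotonicity it is a term of $\Icap(13{\cdot}23;T)$, which is
zero. If not, it is a term of
\[
\sum_{g:\,g(\{1,2\})=1,\ g(\{2\})=0}\Pi(g;T)
=I(S_1,S_2;T)-I(S_2;T)=I(S_1;T\mid S_2),
\]
which is zero by (F3). Either way $\Pi(f;T)=0$. Hence $I(S_1;T)=0$, contrary
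to (F4).
\end{proof}

\begin{remark}[Binary variables suffice]
\label{rem:binary}
The third symbol can be avoided. Roll a fair die $D$, and let $S_1$, $S_2$,
$S_3$ and $T$ be the indicators of $D\leq2$, $D\leq4$, $D\leq3$ and
$D\in\{1,4\}$, respectively. On each of $\{1,2,3\}$ and $\{4,5,6\}$, the target
equals $1$ exactly once and one of $S_1,S_2$ is constant, which gives (F1) and
(F2). It equals $1$ exactly once on each of $\{1,2\}$ and $\{3,4\}$ and never
on $\{5,6\}$, which gives (F3) and (F4). The proof applies unchanged.
\end{remark}

\section{Further measures that violate the source chain rule}
\label{sec:measures}

The source chain rule makes sense for any real-valued redundancy measure,
whether or not it is presented as a sum of atoms. In this generality,
Example~\ref{ex:guess} gives the following criterion.

\begin{proposition}
\label{prop:criterion}
Suppose that, for every distribution and every family that includes the
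sources named, a redundancy measure satisfies
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.6em,itemsep=0.15em]
\item $\Icap(1{\cdot}2;T)=0$ if $S_1$ or $S_2$ is independent of $T$;
\item $\Icap(1{\cdot}2;T)\leq\Icap(13{\cdot}23;T)$;
\item $\Icap(1{\cdot}2;T)>0$ if $I(S_1;T\mid S_2)=0$ and $I(S_1;T)>0$.
\end{enumerate}
Then it violates the source chain rule for every $n\geq3$.
\end{proposition}

\begin{proof}
On Example~\ref{ex:guess}, with any further sources constant, the right-hand
side of \eqref{eq:scr} is zero by (F1), (F2) and (i). The left-hand side is
positive by (F3), (F4), (iii) and (ii).
\end{proof}

Property (i) is the ``no information, no redundancy'' property of
\cite{matthias}, and (ii) is an instance of their lattice monotonicity.
Property (iii) says that an informative noisy copy shares something with its
original.

Call $Q$ a \emph{garbling} of $X$ if there is a channel $\kappa$ with
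$p(q\mid t)=\sum_x\kappa(q\mid x)\,p(x\mid t)$ for all $q$ and all $t$ of
positive probability. Kolchinsky's \emph{Blackwell redundancy}
\cite{kolchinsky}, written $\Ibw(\bfa_1,\ldots,\bfa_m;T)$, is the supremum of
$I(Q;T)$ over all $Q$ that are garblings of every $S_{\bfa_i}$.

\begin{corollary}
For every $n\geq3$, Blackwell redundancy violates the source chain rule.
\end{corollary}

\begin{proof}
A garbling of a source independent of $T$ is independent of $T$, which gives
(i). A garbling of $S_i$ is also a garbling of $(S_i,S_3)$, which gives (ii).
If $I(S_1;T\mid S_2)=0$, then $S_1$ is a garbling of both $S_1$ and $S_2$, so
$\Ibw(1{\cdot}2;T)\geq I(S_1;T)$. This gives (iii).
\end{proof}

Theorem~\ref{thm:main} does not cover this measure, because $\Ibw$ is not the
redundancy of any locally positive PID. To see this, use the copy target
$T=(S_1,S_2)$, as in \cite{kolchinsky}, with dependent bits that take all four
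pairs of values. For a garbling $Q$ of both sources, $p(q\mid s_1,s_2)$ depends
neither on $s_1$ nor on $s_2$, so $\Ibw(1{\cdot}2;T)=0$. Under local
positivity, each atom accessible from $S_1$ would then vanish or be a term of
$I(S_1;T\mid S_2)$. This would give $H(S_1)\leq H(S_1\mid S_2)$, which is
false for dependent bits.

\section{Discussion}
\label{sec:discussion}

\paragraph{What has been removed}
The new proof has no entropy calculation and no inclusion--exclusion bound,
and it uses local positivity in only one way. The cost is a distribution with
six outcomes in place of four.

The saving depends on the change of example. In the example of
\cite{gutknecht}, the sources $S_1$ and $S_2$ each carry about $0.311$ bits,
$S_3$ carries none, each pair carries $\frac12$ bit, and the triple carries
one bit. Replace $0.311$ by $\frac14$, which preserves the ordering of these
seven numbers and all their ties. Then the contradiction disappears: assign
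$\frac14$ to each of the four atoms whose only minimal collection is $\{1\}$,
$\{2\}$, $\{1,3\}$ or $\{2,3\}$, and zero to all others. These nonnegative
atoms reproduce the seven numbers and give $\Icap(13{\cdot}23;T)=0$. The
earlier argument therefore needs its quantitative step, while ours only needs
to know which informations are zero.

\paragraph{What is taken from earlier work}
The theorem is Gutknecht's. So is the device, used in the first half of our
proof, of a context that is independent of the target and always leaves one
source uninformative. The second half rests on the known fact that a source
with no information beyond another has no unique information in a nonnegative
PID; see, for instance, \cite[Corollary~1]{vansanten}. This fact is also a
boundary case of the co-information bound \cite[Lemma~1]{matthias} on which
the earlier proof rests, and we have proved it directly. Passing from $S_2$ to
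$S_1$ is the textbook way of degrading an erasure channel to a binary
symmetric channel \cite{elgamal}. The new ingredient is the choice of context.
Announcing the lucky guesses silences $S_2$ when the announcement is made and
$S_1$ when it is not, and it reveals nothing about the target.

\section{Conclusion}

For three or more sources, the conflict between the source chain rule and
local positivity can be seen from independence relations alone. A PID with
both properties would have to declare the student's answer worthless, although
she is right two times out of three.

\section*{Use of AI tools}
The argument and the text were produced by a large language model. None of the
proofs relies on a computer calculation.

\begin{thebibliography}{9}

\bibitem{williams}
P.~L. Williams and R.~D. Beer.
Nonnegative decomposition of multivariate information.
arXiv:1004.2515, 2010.

\bibitem{bits}
A.~J. Gutknecht, M.~Wibral and A.~Makkeh.
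Bits and pieces: understanding information decomposition from part-whole
relationships and formal logic.
\emph{Proceedings of the Royal Society A} 477:20210110, 2021.

\bibitem{liardi}
A.~Liardi, K.~J.~A. Down, G.~Blackburne, M.~Neri and P.~A.~M. Mediano.
The mathematical landscape of partial information decomposition: a
comprehensive review of properties and measures.
arXiv:2603.06678, 2026.

\bibitem{rauh}
J.~Rauh, N.~Bertschinger, E.~Olbrich and J.~Jost.
Reconsidering unique information: towards a multivariate information
decomposition.
arXiv:1404.3146, 2014.

\bibitem{matthias}
P.~H. Matthias, A.~Makkeh, M.~Wibral and A.~J. Gutknecht.
Novel inconsistency results for partial information decomposition.
arXiv:2512.16662, 2025.

\bibitem{gutknecht}
A.~J. Gutknecht.
Partial information decomposition when some sources are known: a source chain
rule and a no-go theorem.
arXiv:2610.33743, 2026.

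\bibitem{kolchinsky}
A.~Kolchinsky.
A novel approach to the partial information decomposition.
\emph{Entropy} 24(3):403, 2022.

\bibitem{vansanten}
N.~Van Santen, Y.~Rosseel and D.~Marinazzo.
Between Hi-Fi and MMI: the overlap of redundancy and synergy in partial
information decomposition.
arXiv:2611.08131, 2026.

\bibitem{elgamal}
A.~El Gamal and Y.-H. Kim.
\emph{Network Information Theory}.
Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
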